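# A Short Convergence Proof for Self-Aware Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-FL, introduced by Chen et al. (2022), is a personalized federated learning method derived from a two-level Gaussian model. Its main guarantee is that, after $t$ rounds with $M$ clients, every client and the server are within $Cq^t+O_p(M^{-1/2})$ of their Bayesian targets. The original proof expands the covariances of dependent client errors and uses a bound on Gaussian maxima. We give a short proof that needs neither. The idea is to compare both the *iterates' averages* and the *targets' averages* with the population mean, so that only sums of independent variables appear. The proof uses the triangle inequality, additivity of variance, and the Cauchy–Schwarz and Markov inequalities. It yields the full guarantee, with an explicit remainder valid for all rounds at once.

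## 1 Introduction

In personalized federated learning (FL), each client fits its own model while borrowing information from the others through a server. Self-FL (Chen et al., 2022) decides how much to borrow by comparing the variation between clients with the noise within each client. A hierarchical model supplies a target for each participant, and the training rule is designed to approach these targets.

The targets are generally not a fixed point of the training rule. An analysis that follows the distance to them therefore picks up a drift in every round. This drift averages terms that each depend on all clients' data, and controlling it takes up most of the original proof. This suggests two questions.

*(Q1) Can the guarantee be proved without analyzing the dependence between clients' errors?*

*(Q2) Can one estimate cover all the clients and the server together?*

### 1.1 Contributions

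We answer both questions positively with a new proof of Proposition 3.1 of Chen et al. (2022).

For Q1, we change the *reference point*. Each error is at most the gap between a weighted average of an iterate and the same average of the data. We show that both averages are near the population mean. The only random quantities that we need to estimate are then sums of independent terms.

For Q2, we change the *measure of size*. We measure a vector by the largest of the $M+1$ averages that the algorithm computes from it. A single inequality in this seminorm controls the targets, the clients, and the server.

### 1.2 Related work

**Self-FL.** The algorithm and its guarantee are due to Chen et al. (2022). Theirs is the only earlier proof we know, and we compare with its arXiv version. We retain their rewriting of the update through leave-one-out averages, their use of $q$ as a contraction factor, and their elementary bounds on the weights. Everything we use is derived below.

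**Hierarchical models.** Ozkara et al. (2022) connect personalization with empirical Bayes estimation. In the Gaussian model, they bound the risk of one-round shrinkage estimators. The result considered here concerns repeated shrinkage and the largest error over all clients.

**Iterated averaging.** The Self-FL recursion has the form of the opinion dynamics of Friedkin and Johnsen (1990). Related recursions are used for personalized learning by Vanhaesebrouck et al. (2017) and Ballotta et al. (2025). Comparing repeated averages of independent signals with their common mean is the viewpoint of Golub and Jackson (2010). We combine that viewpoint with the standard invariant-ball argument for contractions. No theorem from these works is needed.

## 2 Bayesian Setting of Self-FL

There are $M\ge2$ clients, indexed by $[M]=\{1,\dots,M\}$. The summation index $k$ always ranges over $[M]$.

### 2.1 The two-level model and its targets

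Independently across clients, the data are generated by
$$
\theta_m\sim\mathcal N(\theta_0,\sigma_0^2),\qquad z_m\mid\theta_m\sim\mathcal N(\theta_m,\sigma_m^2).
$$
The variance $\sigma_0^2>0$ is fixed, while the variances $\sigma_m^2>0$ may depend on $M$. Put $w_m=(\sigma_0^2+\sigma_m^2)^{-1}$. Then the $z_m$ are independent, with mean $\theta_0$ and variance $1/w_m$.

For $x\in\mathbb R^M$ and $m=0,1,\dots,M$, define
$$
W_m=\sum_{k\ne m}w_k,\qquad A_mx=\frac1{W_m}\sum_{k\ne m}w_kx_k .
$$
The index $m=0$ omits no client, so $A_0$ is the full weighted average. For $m\in[M]$, let
$$
a_m=\frac{W_m}{\sigma_m^{-2}+W_m}\in(0,1).
$$
In this notation, the *global-optimal* and *FL-optimal* parameters of Chen et al. are
$$
\theta^{(\mathrm G)}=A_0z,\qquad \theta^{(\mathrm{FL})}_m=(1-a_m)z_m+a_mA_mz. \tag{1}
$$

### 2.2 From updating rules to a single map

The server and all clients start from a common value $\theta^0$. Round $t\ge1$ has two parts.

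- *Client $m$* starts at $\theta^{t-1}-(w_m/W_m)(\theta_m^{t-1}-\theta^{t-1})$. It obtains $\theta_m^t$ by taking $\ell_m$ gradient steps of size $\eta_m$ on $(\theta-z_m)^2/(2\sigma_m^2)$. As in the original analysis, these satisfy $(1-\eta_m/\sigma_m^2)^{\ell_m}=a_m$.
- *The server* sets $\theta^t=A_0x^t$, where $x^t=(\theta_1^t,\dots,\theta_M^t)$.

The identity $\theta^t=A_0x^t$ also holds at $t=0$. Client $m$'s starting point is therefore
$$
\frac{W_0\theta^{t-1}-w_m\theta_m^{t-1}}{W_m}=A_mx^{t-1}.
$$
Each gradient step multiplies $\theta-z_m$ by $1-\eta_m/\sigma_m^2$, so local training multiplies it by $a_m$. Hence the map $F(x)_m=(1-a_m)z_m+a_mA_mx$ produces both the iterates and the targets:
$$
x^t=F(x^{t-1}),\qquad \theta^{(\mathrm{FL})}=F(z). \tag{2}
$$

## 3 Convergence of Self-FL

The following is the guarantee of Chen et al., with its remainder made explicit.

**Proposition 3.1.** *Let $c$ and $q\in(0,1)$ be constants such that $\sigma_m^2\le c$ and $a_m\le q$ for all $m\in[M]$. There is a random variable $r\ge0$, which does not involve $t$ or $\theta^0$, with*
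$$
\mathbb E\,r\le\frac{8(\sigma_0^2+c)}{(1-q)\,\sigma_0\sqrt M} \tag{3}
$$
*and the following property. Whenever $\max_{m\in[M]}|\theta^0-\theta_m^{(\mathrm{FL})}|\le C$, we have, for all $t\ge1$,*
$$
\max_{m\in[M]}|\theta_m^t-\theta_m^{(\mathrm{FL})}|\le Cq^t+2r,\qquad |\theta^t-\theta^{(\mathrm G)}|\le Cq^t+2r. \tag{4}
$$
*In particular, both errors are at most $Cq^t+O_p(M^{-1/2})$ as $M\to\infty$.*

The proof is in Appendix A and does not rely on the remarks below.

**Remark 3.2 (Interpretation of the proof).** Individual client models stay far apart, but their averages approach the interval of radius $r$ around $\theta_0$ at rate $q^t$. The averages of the data already lie in that interval. The term $2r$ in (4) is its length.

The original proof instead studies the leave-one-out averages of the dependent variables $\theta_k^{(\mathrm{FL})}-z_k$. It compares them with the full average using an $O_p(\sqrt{\log M})$ bound on Gaussian maxima. It then expands the variance of the full average into sums over pairs and triples of clients. Both steps disappear here, and normality is not used. Independence and the first two moments of the $z_m$ suffice.

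**Remark 3.3 (The initial gap).** The bounds in (4) hold for each realization of the data, so $C$ may be a constant, or may depend on $M$ and the data. They also hold with $C$ replaced by $|\theta^0-\theta_0|$. This is useful because the largest initial client gap grows at least like $\sqrt{\log M}$, while $|\theta^0-\theta_0|$ need not grow. Appendix B verifies both claims.

**Remark 3.4 (The variance assumptions).** Taking $\sigma_0^2>0$, as the original proof also does, loses no generality. The condition $a_m\le q$ is equivalent to $\sigma_m^2W_m\le q/(1-q)$. For the client with the largest variance $s=\max_{m\in[M]}\sigma_m^2$, this gives
$$
\frac{(M-1)s}{\sigma_0^2+s}\le\frac q{1-q}.
$$
Once $M-1\ge2q/(1-q)$, it follows that $0<s\le\sigma_0^2$. Thus, for large $M$, the condition on $q$ forces $\sigma_0^2>0$ and allows the choice $c=\sigma_0^2$.

## 4 Concluding Remarks

The convergence of Self-FL reduces to one contraction inequality and one variance calculation for independent terms. Like the original proposition, our result concerns known variances, full participation, and the exact step rule. It does not cover the deep learning version of Self-FL, whose weights are estimated from the iterates.

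The **Appendix** gives the proof and the details of Remark 3.3.

---

# Appendix

## A Proof of Proposition 3.1

Subtracting $\theta_0$ from the data and from $\theta^0$ shifts all iterates and targets equally, so we may assume $\theta_0=0$. Define the seminorm
$$
\|x\|=\max_{0\le m\le M}|A_mx|.
$$
Each $A_m$ is an average, so $\|x\|\le\max_k|x_k|$. Set
$$
y_k=(1-a_k)z_k,\qquad r=\|z\|+\frac{\|y\|}{1-q}.
$$

**Proof of (4).** The entries of $F(x)-y$ are $a_mA_mx$, each at most $q\|x\|$ in absolute value. Therefore
$$
\|F(x)\|\le\|y\|+q\|x\|\le(1-q)r+q\|x\|. \tag{5}
$$
Since $\|z\|\le r$, this gives $\|\theta^{(\mathrm{FL})}\|=\|F(z)\|\le r$. The assumption on $\theta^0$ then gives $\|x^0\|\le r+C$, and induction using (5) yields
$$
\|x^t\|\le r+Cq^t\qquad(t\ge0). \tag{6}
$$
By (1), (2), and (6), for every $m\in[M]$ and $t\ge1$,
$$
\begin{aligned}
|\theta_m^t-\theta_m^{(\mathrm{FL})}|&=a_m|A_mx^{t-1}-A_mz|\le q\,(Cq^{t-1}+2r)\le Cq^t+2r,\\
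|\theta^t-\theta^{(\mathrm G)}|&=|A_0x^t-A_0z|\le Cq^t+2r .
\end{aligned}
$$

**Proof of (3).** Let $u$ be either $z$ or $y$. The variables $Y_k=w_ku_k$ are independent and centered, with $\mathbb EY_k^2\le w_k\le\sigma_0^{-2}$. For every $m=0,\dots,M$,
$$
W_m|A_mu|=\Big|\sum_{k\ne m}Y_k\Big|\le\Big|\sum_kY_k\Big|+\Big(\sum_kY_k^2\Big)^{1/2}.
$$
The right side does not depend on $m$. Each of its two terms has second moment $\sum_k\mathbb EY_k^2\le M/\sigma_0^2$, and hence mean at most $\sqrt M/\sigma_0$. Also, $W_m$ is a sum of at least $M/2$ weights, each at least $1/(\sigma_0^2+c)$. Thus
$$
\mathbb E\|u\|\le\frac{2(\sigma_0^2+c)}{M}\cdot\frac{2\sqrt M}{\sigma_0}=\frac{4(\sigma_0^2+c)}{\sigma_0\sqrt M}.
$$
This gives (3), and Markov's inequality gives $r=O_p(M^{-1/2})$. $\qquad\blacksquare$

## B Further Remarks on the Initial Gap

We keep the notation and normalization of Appendix A. All entries of $x^0$ equal $\theta^0$, so $\|x^0\|=|\theta^0|$. The induction for (6) can therefore start with $|\theta^0|$ in place of $C$. Undoing the shift proves (4) with $|\theta^0-\theta_0|$ in place of $C$.

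Now let $C=\max_{m\in[M]}|\theta^0-\theta_m^{(\mathrm{FL})}|$. By (1) and the bound $|\theta^0|=\|x^0\|\le r+C$, every $m\in[M]$ satisfies
$$
(1-q)|z_m|\le|\theta_m^{(\mathrm{FL})}|+r\le C+|\theta^0|+r\le2C+2r .
$$
The $z_m$ are independent centered Gaussians with variance at least $\sigma_0^2$. Hence $\max_m|z_m|\ge\sigma_0\sqrt{\log M}$ with probability tending to one. Since $r\to0$ in probability, $C$ is at least a constant multiple of $\sqrt{\log M}$ with probability tending to one.
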